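\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\re}{Re}

\title{On the worst-case error of a finite section\\ of the optimal causal filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baxter's inequality bounds the $L_1$-distance between the optimal causal filter and its version based on $n$ observations. Its constant can be expressed through the absolute sums of the AR and MA coefficients, but only once $n$ passes a threshold that depends on the process. We determine how large the error can be before that threshold. Suppose the AR and MA sums are at most $a$ and $b$. If $a\le1$, the inequality holds for all $n$ with constant $a$. For every $a>1$ and large $b$, the worst-case error grows like $n^{1/2-\delta}$, where $\delta$ is of exact order $1/\log b$. We also construct a single process for which every absolutely summable filter has an absolutely summable optimal causal filter, and yet the $L_1$-error of the one-step predictor is $n^{1/2-o(1)}$ along a subsequence. The exponent is the largest possible, and the absolute sum of the MA coefficients can be made to diverge arbitrarily slowly.
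\end{abstract}

\section{Introduction}

Let $\{X_t\}_{t\in\Z}$ be a real, centered, purely nondeterministic stationary process with MA coefficients $\{\psi_j\}_{j\ge0}$ and AR coefficients $\{\phi_j\}_{j\ge1}$. For a target $Y_n=\sum_{k\in\Z}h_kX_{n-k}$, write
\[
\widehat Y_n=\sum_{k=1}^\infty \hat h_kX_{n+1-k}\qquad\text{and}\qquad
\widehat Y_n^{(n)}=\sum_{k=1}^n\hat h_{k,n}X_{n+1-k}
\]
for its best linear predictors from $\{X_t\}_{t\le n}$ and from $X_1,\dots,X_n$. The sequence $\{\hat h_k\}$ is the \emph{optimal causal filter} and $\{\hat h_{k,n}\}$ is its \emph{finite section}. Let $\Lambda_n$ be the smallest constant for which \emph{Baxter's inequality}
\begin{equation}\label{eq:baxter}
\sum_{k=1}^n|\hat h_k-\hat h_{k,n}|\le\Lambda_n\sum_{k=n+1}^\infty|\hat h_k|
\end{equation}
holds whenever $\{\hat h_k\}\in\ell_1$. For the target $X_{n+1}$, the left hand side is
\[
\Delta_n=\sum_{k=1}^n|\phi_k-\phi_{k,n}|,
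\]
where $\{\phi_{k,n}\}$ are the one-step ahead finite predictor coefficients.

The short memory results of \citet{Yang} rest on his Theorem 4.1. It gives \eqref{eq:baxter} for all the targets $X_{n+m}$, $m\in\N$, with $\Lambda_n$ replaced by
\begin{equation}\label{eq:yang}
\frac{3-\varepsilon}{1-\varepsilon}\Big(\sum_{j\ge0}|\psi_j|\Big)^2\Big(1+\sum_{j\ge1}|\phi_j|\Big)^2,\qquad \varepsilon\in(0,1).
\end{equation}
This constant is bounded on the class
\[
\F(a,b)=\Big\{\{X_t\}:\ \sum_{j\ge1}|\phi_j|\le a,\ \ \sum_{j\ge0}|\psi_j|\le b\Big\}.
\]
However, the theorem applies only for $n\ge N_1$, where $N_1$ is so large that the tail $\sum_{k>N_1}|\phi_k|$ is small. The numbers $a$ and $b$ say nothing about $N_1$. For example, a purely seasonal process whose period exceeds $n$ has all of its AR mass in the tail. We therefore ask:
\[
\textit{How large can the error be before the sample size reaches $N_1$?}
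\]
One might expect $N_1$ to be an artifact of the proof, since on $\F(a,b)$ the spectral density is uniformly bounded above and below and the map $\{h_k\}\mapsto\{\hat h_k\}$ is uniformly bounded on $\ell_1$. We show that this is so when $a\le1$, but not for any $a>1$.

\subsection{Literature review and contributions}

\noindent\textbf{Uniformity in the process:}
Inequality \eqref{eq:baxter} originates in \citet{B62,B63}. Multistep predictors were treated by \citet{Findley}, and the constant \eqref{eq:yang} comes from \citet{SRY}. These results concern a fixed process and sufficiently large $n$. \citet{MMP} let the process vary with $n$, assuming that the spectral densities converge. On the whole of $\F(a,b)$, the only bound on $\Lambda_n$ that we know of is the $O(\sqrt n)$ given by the Cauchy--Schwarz inequality, and we know of no earlier example in which $\Lambda_n$ is unbounded.

We prove that the worst case over $\F(a,b)$ is a power of $n$ for every $a>1$ and large $b$. The exponent falls short of $1/2$ by an amount of exact order $1/\log b$ (Theorem \ref{thm:main}). The value $a=1$ is a sharp threshold (Theorem \ref{thm:threshold}).

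\medskip
\noindent\textbf{A fixed process with long memory:}
\citet{IK} proved the one-step inequality for regularly varying AR and MA coefficients. \citet{IKP} proved it for vector ARFIMA processes, and \citet{IY} and \citet{Yang} obtained $L_1$-convergence for more general equations and targets. In all of these models $\{\phi_j\}$ is absolutely summable while $\{\psi_j\}$ is not, which suggests that summability of $\{\psi_j\}$ may be unnecessary. Theorem \ref{thm:single} shows that it can be neither dropped nor replaced by any rate of divergence, even when the causal filter is bounded on $\ell_1$.

\medskip
\noindent\textbf{Related work in harmonic analysis:}
The norm of $1/f$ in the Wiener algebra is not controlled by the norm of $f$ and by $\inf|f|$. This is a form of the phenomenon of \citet{WP}; see \citet{Nik}, and \citet{Ohrysko} for the sharp threshold and for infinite Toeplitz operators. Our lower bound uses the same mechanism, although in our problem $f$, $1/f$ and both Wiener--Hopf factors are controlled by assumption and the loss is caused by truncation alone. \citet{AMO} disprove several quantitative forms of Baxter's theorem for the nonlinear Fourier transform, and they point to the uncontrolled starting index as the obstacle in Baxter's method. Their examples concern the $\ell_1$-norm of the nonlinear Fourier coefficients. Exponents near $1/2$ also occur in Steklov's problem for weights bounded above and below \citep{Denisov}, where the supremum norm is studied and no summability is imposed. The standard devices used in our proofs are credited where they appear.

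\subsection{Organization}
Section \ref{sec:prelim} fixes the notation and Section \ref{sec:main} contains the main results. Section \ref{sec:two} establishes the two estimates on which they rest, and Section \ref{sec:proofs} completes the proofs. Section \ref{sec:further} records what remains open. Three technical lemmas are collected in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prelim}

Integrals over the unit circle $\T$ are taken with respect to normalized arc length. For a function $U$ on $\T$, we write $\|U\|_p$ for the $\ell_p$-norm of its Fourier coefficients $\widehat U(j)$. Thus $\|U\|_1$ is the Wiener norm, $\|U\|_2$ is the $L^2$-norm, and $\|UV\|_p\le\|U\|_1\|V\|_p$. For a power series $U$, let $S_mU$ be the sum of its terms of degree less than $m$. A quantity is $O(n^{-\infty})$ if it is $O(n^{-s})$ for every $s$.

We take the innovations $\{\varepsilon_t\}$ to have unit variance. The spectral density is then $f=|\Psi|^2$ and the autocovariance is $\gamma=\widehat f$, where
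\[
\Psi(z)=\sum_{j\ge0}\psi_jz^j,\qquad \Phi(z)=\frac1{\Psi(z)}=1-\sum_{j\ge1}\phi_jz^j .
\]
Conversely, suppose $\Psi\in H^2$ has real coefficients, $\Psi(0)=1$, and $1/\Psi$ is bounded in the unit disc. Then $\Psi$ is outer, and it is the MA transfer function of a purely nondeterministic Gaussian process. We call $\Phi$ \emph{admissible} if it is holomorphic and zero-free near the closed unit disc, has real coefficients, and $\Phi(0)=1$. The corresponding process has geometrically decaying AR and MA coefficients. In $\F(a,\infty)$ no condition is imposed on $\{\psi_j\}$.

Let $\{\phi_k^m\}$ and $\{\phi^m_{k,n}\}$ be the coefficients $\{\hat h_k\}$ and $\{\hat h_{k,n}\}$ for the target $X_{n+m}$, and put $\Phi_n(z)=1-\sum_{k=1}^n\phi_{k,n}z^k$. If $\{\phi_j\}\in\ell_1$, the $m$-step ahead prediction error $\sum_{j<m}\psi_j\varepsilon_{n+m-j}$ has the transfer function
\begin{equation}\label{eq:Em}
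E_m:=\Phi\,S_m\Psi=1-\sum_{k\ge1}\phi_k^mz^{m+k-1}.
\end{equation}

Let $P_{[1,n]}$ be the projection onto the span of $X_1,\dots,X_n$. By time reversal, $P_{[1,n]}X_{1-m}=\sum_{k}\phi^m_{k,n}X_k$. Since $\widehat Y_n^{(n)}=P_{[1,n]}\widehat Y_n$, we get
$\hat h_{k,n}-\hat h_k=\sum_{m\ge1}\hat h_{n+m}\phi^m_{n+1-k,n}$
whenever $\{\hat h_k\}\in\ell_1$. This identity and the targets $X_{1-m}$ show that
\begin{equation}\label{eq:Lambda}
\Lambda_n=\sup_{m\in\N}\sum_{k=1}^n|\phi^m_{k,n}|.
\end{equation}
On $\F(a,\infty)$ we have $f\ge(1+a)^{-2}$, so that $\sum_k|\phi^m_{k,n}|^2\le(1+a)^2\gamma(0)$. Hence
\begin{equation}\label{eq:basic}
\Lambda_n\le(1+a)\sqrt{n\gamma(0)},\qquad
\|\Phi_n\|_1-1-a\le\Delta_n\le\Lambda_n\sum_{k>n}|\phi_k|.
\end{equation}
In particular, $\Delta_n=o(\sqrt n)$ for every fixed process with $\{\phi_j\}\in\ell_1$.

\section{Main results}\label{sec:main}

We begin with the elementary case in which only the AR coefficients are constrained.

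\begin{theorem}[The threshold $a=1$]\label{thm:threshold}
Let $n\in\N$.
\begin{itemize}
\item[(i)] If $0\le a\le1$, then $\sup_{\F(a,\infty)}\Lambda_n=a$.
\item[(ii)] If $a>1$, then $2^n-1\le\sup_{\F(a,\infty)}\Delta_n\le2^n-1+a$.
\end{itemize}
\end{theorem}

The examples in (ii) are nearly nonstationary, and a bound on the MA coefficients excludes them. The next theorem, which is our main result, shows how much such a bound helps.

\begin{theorem}[Worst-case error for short memory time series]\label{thm:main}
For every $a>1$ there exist $C_a,b_a\in(1,\infty)$ with the following property. For every $b\in[b_a,\infty)$ and all sufficiently large $n$,
\begin{equation}\label{eq:main}
n^{\frac12-\frac{C_a}{\log b}}\ \le\ \sup_{\F(a,b)}\Delta_n\ \le\ a\sup_{\F(a,b)}\Lambda_n\ \le\ n^{\frac12-\frac1{20\log b}}.
\end{equation}
\end{theorem}

Thus no function of the two absolute sums can serve as the constant in Baxter's inequality for all $n$, even for the one-step ahead predictor.

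\begin{remark}
The lower bound is attained by models of the form
\[
(1-rB^{2n})^{\frac12+\epsilon\Theta(B)}X_t=\varepsilon_t,
\]
where $B$ is the backshift operator, $r\in(0,1)$ and $\epsilon>0$ are fixed, and $\Theta$ is an all-pass filter depending on $n$. These are tempered seasonal fractional models whose memory parameter varies with the frequency. Each of them has geometrically decaying AR and MA coefficients.
\end{remark}

\begin{remark}
On $\F(a,b)$, the inverse of the semi-infinite Toeplitz matrix of $f$ has $\ell_1$-operator norm at most $(1+a)^2$. By the Yule--Walker equations, the inverse of its $n\times n$ section has norm at least $b^{-2}\sum_k|\phi_{k,n}|$. Hence the $\ell_1$-condition number of a positive definite Toeplitz operator does not control those of its finite sections.
\end{remark}

A fixed short memory process eventually passes its threshold $N_1$. The last theorem shows that arbitrarily weak long memory allows the large errors to recur forever.

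\begin{theorem}[Divergence for a single time series]\label{thm:single}
Let $a>1$ and let $\{\omega_n\}$ be a positive sequence tending to infinity. There exists a process in $\F(a,\infty)$ such that
\begin{itemize}
\item[(i)] $\sum_{j=0}^n|\psi_j|=O(\omega_n)$, and $f$ is continuous and positive on $\T\setminus\{1\}$;
\item[(ii)] $\sup_{m\in\N}\sum_{k\ge1}|\phi_k^m|<\infty$;
\item[(iii)] $\displaystyle\limsup_{n\to\infty}\frac{\log\Delta_n}{\log n}=\frac12$.
\end{itemize}
\end{theorem}

\begin{remark}
Since $\hat h_k=h_{k-1}+\sum_{m\ge1}h_{-m}\phi_k^m$, property (ii) says that $\{h_k\}\mapsto\{\hat h_k\}$ is bounded on $\ell_1$. By \eqref{eq:basic}, the exponent in (iii) cannot be increased. By H\"older's inequality, the finite predictor coefficients of this process are unbounded in $\ell_p$ for every $p\in[1,2)$.
\end{remark}

\section{Two estimates for finite predictor coefficients}\label{sec:two}

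\subsection{Statement of the estimates}

The upper bound in \eqref{eq:main} follows from an $\ell_p$-estimate that holds for every set of observation times.

\begin{theorem}[Uniform $\ell_p$-bound]\label{thm:upper}
Let $K\ge2$ and define $p$ by
\[
\frac1p=\frac12+\frac1{10\log(5K)}.
\]
There exists $C(K)<\infty$ with the following property. If $\|f\|_1\|1/f\|_1\le K^2$, $t\in\Z$, and $O\subset\Z$ is finite, then the coefficients of the best linear predictor of $X_t$ from $\{X_s\}_{s\in O}$ have $\ell_p$-norm at most $C(K)$.
\end{theorem}

For the lower bound, we use the fact that a sample shorter than the seasonal period sees the spectral density only after an average over the seasonal variable. Averaging can create complex zeros that the density itself does not have. The next theorem converts such a zero into growth of the predictor coefficients.

\begin{theorem}[Growth caused by a complex zero]\label{thm:lower}
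Let $G(z,\zeta,w)$ be holomorphic and zero-free near the closed unit polydisc of $\C^3$, with real Taylor coefficients and $G(0,0,0)=1$. Put
\[
F(z,\zeta)=\int_\T|G(z,\zeta,w)|^{-2}\,dw,\qquad (z,\zeta)\in\T^2 .
\]
Suppose $F(1,\cdot)$ extends holomorphically to $\C\setminus\{0\}$ and has a zero $\zeta_0$ with $1<|\zeta_0|<e^\delta$. Then, for every sufficiently large $n$, there is a finite Blaschke product $\Theta$ with real coefficients, $\Theta(0)=0$ and $\|\Theta\|_1\le2$ such that the following holds. For every integer $N\ge2n$, the process with the admissible AR transfer function $\Phi(z)=G(z,\Theta(z),z^N)$ satisfies
\[
\|\Phi_n\|_1\ge n^{1/2-100\delta}.
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:upper}}

We conjugate the covariance matrix by a weight, in the manner of \citet{CT}. The weight is chosen so that the conjugates almost commute, which reduces the problem to one about scalar analytic functions.

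\medskip
\noindent\emph{Step 1: the conjugated matrices.}
Multiplying $f$ by a constant does not change the predictors, so we may assume $\|f\|_1,\|1/f\|_1\le K$. Choose a symmetric probability $\nu$ on $\Z$ with $\nu(1)>0$ and $|\widehat f|+|\widehat{1/f}|\le3K\nu$. For $\eta>0$, let $W$ be the weight given by Lemma \ref{lem:weight}, regarded as a diagonal matrix. Let $\Sigma=(\widehat f(x'-x))_{x,x'\in\Z}$ and
\[
\Sigma(s)=W^{-s/2}\,\Sigma\,W^{s/2},\qquad s\in\C,\ |s|<1 .
\]
For $0\le u\le1$, the Cauchy--Schwarz and Jensen inequalities and $\nu*W\le2W$ give
\[
\Big(\sum_{y}\nu(y)\Big\{\frac{W(x+y)}{W(x)}\Big\}^{u/2}|v(x+y)|\Big)^2\le2\sum_y\nu(y)|v(x+y)|^2 .
\]
We sum over $x$, and take adjoints to cover $\re s<0$. The same argument applies to $\Sigma^{-1}$, which is the matrix of $1/f$. In the operator norm of $\ell_2(\Z)$, we obtain
\begin{equation}\label{eq:5K}
\|\Sigma(s)\|\le5K,\qquad\|\Sigma(s)^{-1}\|\le5K .
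\end{equation}
Thus $\Sigma(s)$ is a bounded holomorphic operator function, and $\Sigma(s)^*=\Sigma(-\bar s)$. For purely imaginary $s,s'$, the commutator $[\Sigma(s),\Sigma(s')]$ is unitarily equivalent to $[\Sigma,W^{-iu}\Sigma W^{iu}]$ with $iu=(s'-s)/2$. By Lemma \ref{lem:weight}(iii), its norm is at most $9K^2\eta$.

\medskip
\noindent\emph{Step 2: positivity.}
Put $\sigma=1/\{5\log(5K)\}$. We claim that there exists $\eta=\eta(K)>0$ for which
\begin{equation}\label{eq:accretive}
\re\langle\Sigma(\sigma)v,v\rangle\ge\frac{\|v\|_2^2}{20K},\qquad v\in\ell_2(\Z),
\end{equation}
for all $f$, $\nu$ and $W$ as above. If not, there are functions $\Sigma_j(s)$, $j\in\N$, built with $\eta_j\to0$, each violating \eqref{eq:accretive}. Consider the $C^*$-algebra of bounded sequences of operators on $\ell_2(\Z)$, modulo the sequences tending to zero in norm. Let $\mathcal S(s)$ be the class of $(\Sigma_j(s))_j$.

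By Cauchy's estimates, the Taylor coefficients of the $\Sigma_j$ are bounded by $5K$. So $\mathcal S$ is holomorphic in the unit disc, and it satisfies \eqref{eq:5K}. By Step 1, $\mathcal S(s)$ and $\mathcal S(s')$ commute for imaginary $s,s'$. By the identity theorem they commute for all $s,s'$. The family $\{\mathcal S(s)\}$ is closed under adjoints, so it generates a commutative unital $C^*$-algebra.

Fix a character of this algebra and let $\rho(s)$ be its value at $\mathcal S(s)$. Then $\rho$ is holomorphic and $\rho(s)$ lies in the spectrum of $\mathcal S(s)$. Hence $(5K)^{-1}\le|\rho|\le5K$ and $\rho(0)>0$. The Borel--Carath\'eodory inequality gives
\[
\Big|\log\frac{\rho(\sigma)}{\rho(0)}\Big|\le\frac{2\sigma}{1-\sigma}\cdot2\log(5K)<1 ,
\]
and so $\re\rho(\sigma)\ge1/(10K)$. Since the character was arbitrary, the real part of $\mathcal S(\sigma)$ is at least $1/(10K)$. Therefore $\Sigma_j(\sigma)$ satisfies \eqref{eq:accretive} for large $j$, which is a contradiction.

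\medskip
\noindent\emph{Step 3: conclusion.}
Fix $\eta=\eta(K)$. By stationarity we may take $t=0$. Let $c$ be the coefficient vector, extended by zero outside $O$, and let $e_0$ be the unit vector at $0$. The normal equations say that $\Sigma c=\Sigma e_0$ on $O$. The vector $v=W^{-\sigma/2}c$ is supported on $O$, and thus
\[
\langle\Sigma(\sigma)v,v\rangle=W(0)^{-\sigma/2}\langle\Sigma(\sigma)e_0,v\rangle .
\]
By \eqref{eq:5K} and \eqref{eq:accretive}, $\|v\|_2\le100K^2W(0)^{-\sigma/2}$. Since $1/p=1/2+\sigma/2$, H\"older's inequality gives
\[
\|c\|_p\le100K^2\Big\{\sum_xW(x)/W(0)\Big\}^{\sigma/2}.
\]
By Lemma \ref{lem:weight}(ii), the right hand side is bounded in terms of $K$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}

In this proof, constants may depend on $G$ but not on $n$ or $N$, and $c>0$ may change from line to line.

\medskip
\noindent\emph{Step 1: a factorization of $F$.}
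The function $F$ is positive and real analytic on $\T^2$, and $F(\bar z,\bar\zeta)=F(z,\zeta)$. Hence $\log F=\sum c_{\ell,j}z^\ell\zeta^j$ with real, even, exponentially decaying coefficients. Let
\[
H=\{(\ell,j):j\ge1\}\cup\{(\ell,0):\ell\ge1\},\qquad
A=\exp\Big(-\sum_{H}c_{\ell,j}z^\ell\zeta^j\Big)=\sum a_{\ell,j}z^\ell\zeta^j .
\]
The set $H$ is closed under addition. So $A-1$ and $1/A-1$ are real analytic with frequencies in $H$. Moreover, $F|A|^2=e^{c_{0,0}}$.

The function $A(1,\zeta)=\sum_{j\ge0}\alpha_j\zeta^j$, where $\alpha_j=\sum_\ell a_{\ell,j}$, is holomorphic and zero-free near the closed unit disc. The identity
\[
A(1,\zeta)=\frac{e^{c_{0,0}}}{F(1,\zeta)A(1,1/\zeta)}
\]
continues it meromorphically to $\C$, with a pole at $\zeta_0$. Multiply it by a polynomial, of degree $J$ say, so that the only singularity left in $|\zeta|\le|\zeta_0|$ is a simple pole at $\zeta_0$. The $j$-th Taylor coefficient of the product is asymptotic to a nonzero multiple of $\zeta_0^{-j}$. It is also a fixed linear combination of $\alpha_{j-J},\dots,\alpha_j$.

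Put $\delta'=\log|\zeta_0|<\delta$. It follows that for each large $n$ there is an integer $k\in[50\log n,\,50\log n+J+1]$ with $|\alpha_k|\ge cn^{-50\delta'}$. Since $\sum_{|\ell|>\log^2n}|a_{\ell,k}|=O(n^{-\infty})$, there is an $\ell_0$ with
\begin{equation}\label{eq:bigcoef}
|\ell_0|\le\log^2n,\qquad |a_{\ell_0,k}|\ge cn^{-50\delta'}/\log^2n .
\end{equation}

\medskip
\noindent\emph{Step 2: substitution.}
Let $\Theta$ and $D$ be given by Lemma \ref{lem:blaschke} for these $n$ and $k$. On $\T$, put $e_{\ell,j}=z^\ell\Theta^j$, and let $I=\{(\ell,j):|\ell|,|j|\le\log^2n\}$. We have $|\Theta|=1$ on $\T$, and $\Theta$ is divisible by $z^D$ with $D>2\log^2n$. Together with Lemma \ref{lem:blaschke}(ii), this gives three facts.
\begin{itemize}
\item[(a)] The functions $e_{\ell,j}$, $(\ell,j)\in I$, are orthonormal.
\item[(b)] For $(\ell,j)\in I\cap H$, the function $e_{\ell,j}$ has only positive frequencies.
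\item[(c)] $\sum_{|t|\ge n}|\widehat{e_{\ell,j}}(t)|=O(n^{-\infty})$, uniformly in $(\ell,j)\in I$.
\end{itemize}
For a fixed real analytic function $U=\sum u_{\ell,j}z^\ell\zeta^j$ on $\T^2$, write $U_\Theta(z)=U(z,\Theta(z))$. By exponential decay of the coefficients,
\begin{equation}\label{eq:subst}
U_\Theta=\sum_Iu_{\ell,j}e_{\ell,j}+O(n^{-\infty})\quad\text{uniformly on }\T .
\end{equation}
Let $\mathcal P$ be the span of $z,\dots,z^n$. By (b), (c) and \eqref{eq:subst}, both $A_\Theta$ and $1/A_\Theta$ are within uniform distance $O(n^{-\infty})$ of $1+\mathcal P$. Choose $P\in1+\mathcal P$ with $P=A_\Theta+O(n^{-\infty})$. Then $F_\Theta P=e^{c_{0,0}}/\overline{A_\Theta}+O(n^{-\infty})$, and hence
\begin{equation}\label{eq:approxYW}
\widehat{F_\Theta P}(t)=O(n^{-\infty}),\qquad1\le t\le n .
\end{equation}

\medskip
\noindent\emph{Step 3: identification of $\Phi_n$.}
Expanding $|G|^{-2}$ on $\T^3$ gives $f=\sum g_{\ell,j,s}\,e_{\ell,j}\,z^{sN}$ with exponentially decaying $g_{\ell,j,s}$. The terms with $s=0$ sum to $F_\Theta$. If $s\ne0$ and $|t|\le n$, then $|t-sN|\ge n$. Using (c) on $I$ and the decay of $g_{\ell,j,s}$ off $I$, we obtain
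\[
\widehat f(t)=\widehat{F_\Theta}(t)+O(n^{-\infty}),\qquad|t|\le n .
\]
As $\|P\|_1=O(\sqrt n)$, it follows that \eqref{eq:approxYW} also holds with $f$ in place of $F_\Theta$. The Yule--Walker equations say that $\widehat{f\Phi_n}(t)=0$ for $1\le t\le n$. Thus $Q=P-\Phi_n\in\mathcal P$ satisfies
\[
c\|Q\|_2^2\le\int_\T f|Q|^2=\int_\T fP\,\overline Q=O(n^{-\infty})\|Q\|_2 .
\]
Consequently $\|\Phi_n-A_\Theta\|_2=O(n^{-\infty})$. In particular, $\|\Phi_n\|_2=O(1)$.

\medskip
\noindent\emph{Step 4: duality.}
By (a), \eqref{eq:subst} and Step 3, $\int_\T\Phi_n\overline{e_{\ell_0,k}}=a_{\ell_0,k}+O(n^{-\infty})$. On the other hand, H\"older's inequality for the coefficients gives
\[
\Big|\int_\T\Phi_n\overline{e_{\ell_0,k}}\Big|^2\le\|\Phi_n\|_{4/3}^2\|\Theta^k\|_4^2\le\|\Phi_n\|_1\|\Phi_n\|_2\|\Theta^k\|_4^2 .
\]
By \eqref{eq:bigcoef} and Lemma \ref{lem:blaschke}(iii), $\|\Phi_n\|_1\ge cn^{1/2-100\delta'}/\log^7n$. Since $\delta'<\delta$, the theorem follows. \hfill$\square$

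\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:threshold}}

(i) Let $\lambda(t)$ be the $\ell_1$-norm of the coefficient vector of $P_{[1,n]}X_t$. Then $\lambda(t)=1$ for $1\le t\le n$, and $\lambda(t)\le\Lambda_n<\infty$ for all other $t$. For $t>n$, we project the identity $X_t=\sum_j\phi_jX_{t-j}+\varepsilon_t$ and obtain $\lambda(t)\le\sum_j|\phi_j|\lambda(t-j)$. Hence $\Lambda_n\le a\max(1,\Lambda_n)$, which gives $\Lambda_n\le a$ when $a<1$.

For $a=1$, apply this to $\Phi^{[s]}=1-s(1-\Phi)$ with $0<s<1$. On $\T$ we have $|\Phi|\le|\Phi^{[s]}|+1-s\le2|\Phi^{[s]}|$, so the corresponding spectral densities are dominated by $4f$. As $s\uparrow1$, the autocovariances converge to those of $f$, and so do the coefficients $\phi^m_{k,n}$. Thus $\Lambda_n\le1$. Finally, an AR(1) process has $\Lambda_n=|\phi_1|$, so the supremum equals $a$.

\smallskip
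(ii) The polynomial $\Phi_n$ has no zeros in the unit disc, so $\|\Phi_n\|_1\le2^n$. This gives the upper bound.

For the lower bound, let $P=(1-sz)^n$ with $0<s<1$. For small $t>0$, let $c_j$ be the Fourier coefficients of $\log(1-t|P|^2)$ and put $V=\exp(c_0/2+\sum_{j\ge1}c_jz^j)$. Since $\sum|c_j|=O(t)$, we can fix $t$ with $\|V\|_1\le a$. On $\T$ we have $|V|^2=1-t|P|^2<1$. Thus $\Phi=1-z^NV$ is admissible, and its process belongs to $\F(a,\infty)$ and has the density
\[
f=\frac1{t|P|^2}\Big(1+2\re\sum_{j\ge1}z^{jN}V^j\Big).
\]
Let $N\to\infty$. By the Riemann--Lebesgue lemma, each autocovariance converges to that of the AR($n$) density $1/(t|P|^2)$, and so $\Phi_n\to P$. Since $\phi_1=\dots=\phi_n=0$ for $N>n$, we get $\Delta_n\to(1+s)^n-1$. It remains to let $s\uparrow1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

The middle inequality follows from \eqref{eq:basic}. On $\F(a,b)$, Theorem \ref{thm:upper} applies with $K=(1+a)b$. By \eqref{eq:Lambda} and H\"older's inequality,
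\[
\Lambda_n\le C(K)\,n^{\frac12-\frac1{10\log(5K)}} .
\]
If $b>5(1+a)$, then $10\log(5K)<20\log b$, and the last inequality in \eqref{eq:main} holds for large $n$.

For the first inequality, we use the function $g$ of Lemma \ref{lem:block}. Fix $\epsilon\in(0,1/16]$ with $a_\epsilon\le a$, and let $T=\log(b/2)$. For large $b$, Lemma \ref{lem:block}(ii) allows us to apply Theorem \ref{thm:lower} with $G(z,\zeta,w)=g(\zeta,w)$ and $\delta=4/(\epsilon T)$. Take $N=2n$. By Lemma \ref{lem:block}(i), the process with $\Phi=g(\Theta,z^{N})$ belongs to $\F(a,b)$. Its first $n$ AR coefficients vanish, so
\[
\Delta_n=\|\Phi_n\|_1-1\ge n^{\frac12-\frac{400}{\epsilon\log(b/2)}}-1 .
\]
This proves the first inequality with $C_a=500/\epsilon$, when $b_a$ is large enough. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:single}}

We multiply infinitely many of the preceding examples, after confining each to a narrow band around frequency zero. For admissible $\Phi$, with $E_m$ as in \eqref{eq:Em}, put
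\[
M(\Phi)=\sup_{m\in\N}\{\|E_m\|_1+4|E_m(1)|\}.
\]
Let $a_\epsilon$ and $C_*$ be as in Lemma \ref{lem:block}, and fix $\epsilon\in(0,1/16]$ with $a_\epsilon<a$. Note that $a_\epsilon\le2$.

\begin{lemma}\label{lem:step}
For $\eta\in(0,1/2)$ there exists $b(\eta)<\infty$ with the following property. If $\Phi$ is admissible, then for every sufficiently large $n$ there is an admissible $U$ such that, with $\Phi^+=\Phi U$ and $\Psi^+=1/\Phi^+$,
\begin{itemize}
\item[(a)] $z^{2n}$ divides $U-1$, $\ \|1/U\|_1\le b(\eta)$, $\ |U(1)|\le\eta$, and $|U(z)-1|\le\eta/|1-z|$ on $\T$;
\item[(b)] $\|\Phi^+-\Phi\|_1\le a_\epsilon|\Phi(1)|+\eta$ and $\|\Psi^+-\Psi\|_2\le\eta$;
\item[(c)] $M(\Phi^+)\le\max\{M(\Phi)+\eta,\ 5(C_*+7)\}$;
\item[(d)] the process with AR transfer function $\Phi^+$ has $\|\Phi_n^+\|_1\ge n^{1/2-\eta}$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $T$ so large that Lemma \ref{lem:block}(ii) applies, $400/(\epsilon T)\le\eta$ and $e^{-T/4}\le\eta$. Put $b(\eta)=2e^T$. For $L\in\N$, let
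\[
\chi(z)=\frac1L\sum_{j=0}^{L-1}z^j,\qquad G(z,\zeta,w)=\Phi(z)\,g(\zeta,\chi(z)w).
\]
Since $\chi(1)=1$, we have $F(1,\zeta)=\Phi(1)^{-2}F_T(\zeta)$ in Theorem \ref{thm:lower}. For large $n$, that theorem supplies $\Theta$ such that (d) holds for $U=g(\Theta,\chi z^N)$ and every $N\ge2n$. We choose $L$ first, then $n$ and $\Theta$, and $N$ last. The conditions imposed on $L$ below involve only $\Phi$ and $\eta$.

Let $V=1/U=\sum v_jz^j$. By Lemma \ref{lem:block}(i),
\[
U=1+\chi z^NU_0,\quad V=1+\chi z^NV_0,\qquad\|U_0\|_1\le a_\epsilon,\quad1+\|V_0\|_1\le b(\eta).
\]
Also $|U(1)|\le(1-r)^{1/4}\le e^{-T/4}$, and $|\chi(z)|\le2/(L|1-z|)$ on $\T$. This gives (a) for large $L$. The second part of (b) follows from $\|\Psi^+-\Psi\|_2\le\|\Psi\|_1b(\eta)\|\chi\|_2$ and $\|\chi\|_2=L^{-1/2}$. It remains to estimate $E_m^+=\Phi^+S_m\Psi^+$.

\smallskip
\emph{The case $m\le N$.} Here $E_m^+=UE_m$. Since $\|\chi(z^j-1)\|_1\le2j/L$, we have $\|\chi E_m\|_1\le|E_m(1)|+2\|E_m'\|_1/L$. The derivative satisfies $\|E_m'\|_1\le\|\Phi'\|_1\|\Psi\|_1+\|\Phi\|_1\|\Psi'\|_1$ for every $m$. So for large $L$,
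\[
\|E_m^+-E_m\|_1\le a_\epsilon|E_m(1)|+\eta .
\]
For $m=1$ this is the first part of (b). As $|E_m^+(1)|\le|E_m(1)|/2$ and $a_\epsilon\le2$, it also gives $\|E_m^+\|_1+4|E_m^+(1)|\le M(\Phi)+\eta$.

\smallskip
\emph{The case $m>N$.} We have
\[
\Psi S_mV-S_m(\Psi V)=\sum_{j<m}v_jz^j(\Psi-S_{m-j}\Psi).
\]
Since $v_0=1$ and $|v_j|\le b(\eta)/L$ for $j\ge1$, the Wiener norm of this sum is at most $\|\Psi-S_N\Psi\|_1+b(\eta)\|\Psi'\|_1/L$. Multiplying by $\Phi U$ and using $\|U\|_1\le3$, we get $\|E_m^+-US_mV\|_1\le1$ for large $L$ and $N$.

Next, write $V=\sum_{j\ge0}R_jz^{jN}$ with $R_j=\pi_j(d(\Theta))(r\chi)^j$. The $R_j$ do not depend on $N$, and $\|R_j\|_1\le r^j$. Let $J\ge1$ satisfy $JN<m\le(J+1)N$. By dominated convergence, for large $N$,
\[
\Big\|S_mV-\sum_{j<J}R_jz^{jN}\Big\|_1\le\|R_J\|_1+\sum_{j\ge0}\|R_j-S_NR_j\|_1\le2 .
\]
Lemma \ref{lem:block}(iii) with $x=r\chi z^N$ now gives $\|US_mV\|_1\le C_*+6$. Hence $|E_m^+(1)|\le\|E_m^+\|_1\le C_*+7$, and (c) follows.
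\end{proof}

Starting from $\Phi^{(0)}=1$, apply Lemma \ref{lem:step} with parameters $\eta_i$ and $n_i$ to obtain $\Phi^{(i)}=\Phi^{(i-1)}U_i$ and $\Psi^{(i)}=1/\Phi^{(i)}$. The parameters are chosen recursively as follows.
\begin{itemize}
\item Take $\eta_1<1/2$ with $a_\epsilon+6\eta_1\le a$.
\item Take $n_i>n_{i-1}$ so large that the lemma applies and $\omega_n\ge b(\eta_1)\cdots b(\eta_i)$ for all $n\ge n_i$.
\item Take $\eta_{i+1}\le\eta_i/2$ so small that every process with $\|\Psi-\Psi^{(i)}\|_2\le2\eta_{i+1}$ has $\|\Phi_{n_i}\|_1\ge n_i^{1/2-\eta_i}-1$.
\end{itemize}
The last choice is possible by (d), because the finite predictor of a fixed order depends continuously on the autocovariances, and hence on $\Psi\in H^2$.

For $i\ge1$ we have $|\Phi^{(i)}(1)|\le\eta_i$. By (b), $\Phi^{(i)}$ converges in the Wiener norm to some $\Phi$, and $\Psi^{(i)}$ converges in $H^2$ to $\Psi=1/\Phi$. Moreover,
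\[
\|\Phi-1\|_1\le a_\epsilon+3\sum_i\eta_i\le a,\qquad\|\Psi-\Psi^{(i)}\|_2\le2\eta_{i+1}.
\]
Thus $\Psi$ defines a process in $\F(a,\infty)$.

If $n_i\le n<n_{i+1}$, then $\psi_0,\dots,\psi_n$ agree with the coefficients of $\Psi^{(i)}$. So $\sum_{j\le n}|\psi_j|\le\|\Psi^{(i)}\|_1\le\omega_n$. By (a), the continuous function $\Phi=\prod U_i$ has no zero on $\T\setminus\{1\}$. This proves (i). By (c), $M(\Phi^{(i)})$ is bounded in $i$. Letting $i\to\infty$ in \eqref{eq:Em} for each fixed $m$ proves (ii). Finally, \eqref{eq:basic} gives $\Delta_{n_i}\ge n_i^{1/2-\eta_i}-2-a$ and $\Delta_n=o(\sqrt n)$, which proves (iii). \hfill$\square$

\section{Further questions}\label{sec:further}

Theorem \ref{thm:main} identifies the order of the deficit in the exponent, but not its leading constant. The constant $C(K)$ is obtained by a compactness argument and is not explicit. For a given $a>1$, we also do not know the smallest $b$ at which $\Lambda_n$ ceases to be uniformly bounded.

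The lower bounds carry over to multivariate processes by adding independent white noise components. The proof of Theorem \ref{thm:upper} uses the commutativity of scalar convolutions, and we make no claim about the order $1/\log b$ in the multivariate case.

\appendix
\section{Technical lemmas}\label{app}

Lemma \ref{lem:weight} provides the weight for Theorem \ref{thm:upper}, and Lemma \ref{lem:blaschke} provides the all-pass filter for Theorem \ref{thm:lower}. Lemma \ref{lem:block} describes the fractional model used in Section \ref{sec:proofs}.

The first proof starts from the iteration of \citet{RdF} and smooths the resulting weight along a compound Poisson walk.

\begin{lemma}\label{lem:weight}
For every $\eta>0$ there exists $C(\eta)<\infty$ with the following property. For every symmetric probability $\nu$ on $\Z$ with $\nu(1)>0$, there is $W:\Z\to(0,\infty)$ such that
\begin{itemize}
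\item[(i)] $\nu*W\le2W$;
\item[(ii)] $\sum_xW(x)\le C(\eta)W(0)$;
\item[(iii)] if $M=(\kappa(x'-x))_{x,x'\in\Z}$ with $|\kappa|\le\nu$, and $-1\le u\le1$, then the commutator $[M,W^{-iu}MW^{iu}]$ has norm at most $\eta$ on $\ell_2(\Z)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use parameters $R\ge1$ and $\beta\in(0,1/4]$, which will depend only on $\eta$. Constants in $O_R(\cdot)$ depend only on $R$.

\smallskip
\emph{The weight.}
Let $\mu=\sum_{j\ge0}2^{-j}\nu^{*j}$. Then $\mu>0$, $\mu(0)\ge1$, $\sum\mu=2$ and $\nu*\mu\le2\mu$. Let $\Pi_y$, $y\in\Z$, be independent Poisson variables with means $\nu(y)/\beta$, and put $Z=\sum_yy\Pi_y$. This sum has finitely many nonzero terms almost surely. Define $W$ and the tilted expectations $\Ex_x$ by
\[
W(x)=\{\Ex\,\mu(x+Z)^\beta\}^{1/\beta},\qquad
\Ex_x[\,\cdot\,]=\frac{\Ex[\,\cdot\ \mu(x+Z)^\beta]}{W(x)^\beta}.
\]
By Jensen's inequality $\sum W\le2$. Also $W(0)\ge\Pr(Z=0)^{1/\beta}\ge e^{-1/\beta^2}$, and (ii) follows. Put
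\[
\xi_{x,x'}=\log\frac{\mu(x'+Z)}{\mu(x+Z)},\qquad\rho(x,x')=\Ex_x\exp(\xi_{x,x'}).
\]
Then
\begin{equation}\label{eq:ratio}
\frac{W(x')}{W(x)}=\{\Ex_x\exp(\beta\xi_{x,x'})\}^{1/\beta}\le\rho(x,x'),\qquad\sum_y\nu(y)\rho(x,x+y)\le2 ,
\end{equation}
which proves (i).

\smallskip
\emph{Good pairs.}
Call $(x,x')$ \emph{good} if $\rho(x,x')\le R$ and $\rho(x',x)\le R$, and \emph{bad} otherwise. The matrix with entries $\nu(x'-x)1\{\rho(x,x')>R\}$ has row sums at most $2/R$ and column sums at most $1$. By Schur's test, the matrix $\mathcal B$ with entries $\nu(x'-x)1\{(x,x')\text{ is bad}\}$ therefore satisfies
\begin{equation}\label{eq:bad}
\|\mathcal B\|\le2\sqrt{2/R}.
\end{equation}
For a good pair, $R^{-1}\le W(x')/W(x)\le R$ and
\[
\Ex_x\exp\{-(1-\beta)\xi_{x,x'}\}=\{W(x')/W(x)\}^\beta\rho(x',x)\le R^2 .
\]
Hence $\Ex_x\exp(3|\xi_{x,x'}|/4)\le R+R^2$. We raise the identity in \eqref{eq:ratio} to the power $\beta$ and expand both sides to second order in $\beta$. This gives
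\begin{equation}\label{eq:logratio}
\log\frac{W(x')}{W(x)}=\Ex_x\xi_{x,x'}+O_R(\beta)\qquad\text{for good }(x,x').
\end{equation}

\smallskip
\emph{Slow variation.}
For bounded $U:\Z\to\mathbb R$, put $\widetilde U(x)=\Ex_xU(x+Z)$. We claim that for every $x$,
\begin{equation}\label{eq:slow}
\sum_{y:\ (x,x+y)\text{ good}}\nu(y)\,|\widetilde U(x+y)-\widetilde U(x)|=O_R(\beta^{1/2})\sup|U| .
\end{equation}
Let $Y$ be any set of integers $y$ with $(x,x+y)$ good, and let $Q=\beta\sum_{y\in Y}\Pi_y$. The Poisson (Mecke) identity $\beta\,\Ex[\Pi_yh(Z)]=\nu(y)\Ex h(Z+y)$ gives
\begin{equation}\label{eq:mecke}
\begin{split}
\Ex_x[Q\,U(x+Z)]&=\sum_{y\in Y}\nu(y)\Big\{\frac{W(x+y)}{W(x)}\Big\}^\beta\widetilde U(x+y)\\
&=\sum_{y\in Y}\nu(y)\widetilde U(x+y)+O_R(\beta)\sup|U| .
\end{split}
\end{equation}
Taking $U=1$ shows that $\Ex_xQ=\nu(Y)+O_R(\beta)$. The corresponding identity for second factorial moments, the inequality $t^\beta\le1+\beta t$, and (i) give
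\[
\Ex_xQ^2-\beta\,\Ex_xQ=\sum_{y,y'\in Y}\nu(y)\nu(y')\Big\{\frac{W(x+y+y')}{W(x)}\Big\}^\beta\le\nu(Y)^2+4\beta .
\]
Thus $\Ex_x\{Q-\nu(Y)\}^2=O_R(\beta)$. Inserting this in \eqref{eq:mecke}, we get
\[
\sum_{y\in Y}\nu(y)\{\widetilde U(x+y)-\widetilde U(x)\}=O_R(\beta^{1/2})\sup|U| .
\]
Choosing $Y$ according to the sign of the summand proves \eqref{eq:slow}.

Write $\delta(x,y')=\log\{W(x+y')/W(x)\}$. For fixed $y'$, let $U$ be the function $\log\{\mu(\cdot+y')/\mu(\cdot)\}$ truncated at the levels $\pm\beta^{-1/4}$. By \eqref{eq:logratio} and the moment bound preceding it, $\delta(x,y')=\widetilde U(x)+O_R(\beta^{1/4})$ whenever $(x,x+y')$ is good. Hence \eqref{eq:slow} yields, for every $x$,
\begin{equation}\label{eq:second}
\sideset{}{'}\sum_{y,y'}\nu(y)\nu(y')\,|\delta(x+y,y')-\delta(x,y')|=O_R(\beta^{1/4}).
\end{equation}
Here the prime restricts the sum to those $y,y'$ for which $(x,x+y)$, $(x,x+y')$ and $(x+y,x+y+y')$ are all good.

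\smallskip
\emph{The commutator.}
The commutator in (iii) maps $v$ to the sequence
\[
x\mapsto\sum_{y,y'}\kappa(y)\kappa(y')\big\{e^{iu\delta(x+y,y')}-e^{iu\delta(x,y')}\big\}v(x+y+y').
\]
Let $\mathcal N=(\nu(x'-x))$, which has norm at most $1$. The terms in which one of the three pairs is bad are dominated entrywise by $4\mathcal B\mathcal N+2\mathcal N\mathcal B$. By \eqref{eq:bad}, they contribute at most $12\sqrt{2/R}$ to the norm. The other terms form a matrix whose absolute row sums are $O_R(\beta^{1/4})$ by \eqref{eq:second}, and whose absolute column sums are at most $2$. Its norm is $O_R(\beta^{1/8})$. Choosing first $R$ large and then $\beta$ small proves (iii).
\end{proof}

The next construction follows the classical idea of multiplying many nearly trivial unimodular functions with unrelated frequencies \citep[Chapter VIII]{Katz}. We choose the frequencies at random in order to keep the degree small. For other results on the coefficients of powers of Blaschke products, see \citet{BFZ}.

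\begin{lemma}\label{lem:blaschke}
Let $n$ be sufficiently large, $D=\lfloor n/\log^6n\rfloor$, and let $k\ge50\log n$ be an integer. There is a finite Blaschke product $\Theta$ with real coefficients such that, uniformly in $k$,
\begin{itemize}
\item[(i)] $z^D$ divides $\Theta$, and $\|\Theta\|_1\le2$;
\item[(ii)] $\max_{0\le j\le\log^2n}\sum_{t\ge n/2}|\widehat{\Theta^j}(t)|=O(n^{-\infty})$;
\item[(iii)] $\|\Theta^k\|_4^4=O(1/D)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q=\lceil100\log n\rceil$ and $\tau=1/(8k)$. For $\lambda_1,\dots,\lambda_q\in\{1,\dots,D\}$, put
\[
\theta(z)=\frac{z+\tau}{1+\tau z},\qquad\Theta(z)=z^D\prod_{i=1}^q\theta(z^{\lambda_i}).
\]
Since $\|\theta\|_1=1+2\tau$, we have $\|\Theta\|_1\le e^{q/(4k)}\le2$, which is (i).

For $1\le|z|\le e$ and $\tau\le1/8$, we have $|\theta(z)|\le(|z|-\tau)/(1-\tau|z|)\le|z|^2$. Hence $\Theta$ is holomorphic for $|z|\le e^{1/D}$, and $|\Theta(z)|\le|z|^{3qD}$ for $1\le|z|\le e^{1/D}$. On the circle $|z|=\exp(n^{-1}\log^2n)$, this gives $|\Theta|^j\le\exp(3q/\log^2n)\le2$ for $0\le j\le\log^2n$. By Cauchy's estimates, $|\widehat{\Theta^j}(t)|\le2\exp(-tn^{-1}\log^2n)$, and (ii) follows.

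For (iii), let the $\lambda_i$ be independent copies of a uniform variable $\lambda$ on $\{1,\dots,D\}$. We use the identity
\[
\|U\|_4^4=\int U(e^{ix_1})\overline{U(e^{ix_2})}\,\overline{U(e^{ix_3})}\,U(e^{ix_4})\,dx,\qquad x_4=x_2+x_3-x_1,
\]
where $dx$ is the uniform probability for $(x_1,x_2,x_3)\in[0,2\pi)^3$. Monomial factors of $U$ cancel in the integrand. For real $y$,
\[
\theta(e^{iy})^k=e^{iky}\exp\{-2ik\arg(1+\tau e^{iy})\}=e^{iky}\exp\{-\tfrac i4\sin y+O(1/k)\}.
\]
Therefore $\Ex\|\Theta^k\|_4^4=\int h(x)^q\,dx$, where $|h|\le1$ and
\[
h(x)=\Ex e^{-iY/4}+O(1/k),\qquad Y=\sin\lambda x_1-\sin\lambda x_2-\sin\lambda x_3+\sin\lambda x_4 .
\]

Each of the forms $x_i$, $2x_i$ and $x_i\pm x_j$ $(i\ne j)$ is uniformly distributed modulo $2\pi$. So, given $R\ge1$, all of them are at distance at least $R/D$ from $2\pi\Z$ outside a set of measure $O(R/D)$. For any $y$ at such a distance, $|\Ex e^{i\lambda y}|\le\pi/R$. Hence $\Ex Y=O(1/R)$ and $\Ex Y^2=2+O(1/R)$ outside the exceptional set. Fix an absolute constant $R$ such that $\mathrm{var}\,Y\ge1$ there.

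Let $Y'$ be an independent copy of $Y$. Since $\cos u\le1-u^2/4$ for $|u|\le2$,
\[
|\Ex e^{-iY/4}|^2=\Ex\cos\{(Y-Y')/4\}\le1-\tfrac1{32}.
\]
For large $n$, it follows that $|h|\le e^{-1/100}$ outside the exceptional set. Thus $\Ex\|\Theta^k\|_4^4\le O(1/D)+1/n$, and some choice of the $\lambda_i$ satisfies (iii).
\end{proof}

Finally, let $\pi_j(u)=\prod_{i=1}^j(u+i-1)/i$, so that $(1-x)^{-u}=\sum_{j\ge0}\pi_j(u)x^j$. For $\epsilon\in(0,1/16]$ and $T\ge1$, put
\[
d(\zeta)=\tfrac12+\epsilon\zeta,\qquad r=(1-e^{-T})^{1/2},\qquad g(\zeta,w)=(1-rw)^{d(\zeta)},\qquad a_\epsilon=\frac{1+4\epsilon}{1-4\epsilon}.
\]

\begin{lemma}\label{lem:block}
Let $\Theta$ be a power series with $\|\Theta\|_1\le2$.
\begin{itemize}
\item[(i)] $\sum_{j\ge1}\|\pi_j(-d(\Theta))\|_1\le a_\epsilon$, $\ \|\pi_j(d(\Theta))\|_1\le1$, and $\sum_{j\ge0}r^j\le2e^T$.
\item[(ii)] The function $F_T(\zeta)=\int_\T|g(\zeta,w)|^{-2}dw$ on $\T$ extends holomorphically to $\C\setminus\{0\}$. For $T\ge T_0(\epsilon)$, it has a zero with $1<|\zeta_0|<e^{4/(\epsilon T)}$.
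\item[(iii)] There is an absolute constant $C_*$ such that, for all $J\in\N$ and all power series $x$ with $\|x\|_1<1$,
\[
\Big\|(1-x)^{d(\Theta)}\sum_{j<J}\pi_j(d(\Theta))x^j\Big\|_1\le C_* .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $d_\pm=\frac12\pm2\epsilon$. Then $\|i+d(\Theta)\|_1\le i+d_+$ for integers $i\ge0$, and $\|i-d(\Theta)\|_1\le i-d_-$ for integers $i\ge1$. Hence
\[
\|\pi_j(d(\Theta))\|_1\le\pi_j(d_+)\le1,\qquad\|\pi_j(-d(\Theta))\|_1\le\frac{d_+}{d_-}\,|\pi_j(-d_-)| .
\]
It remains to note that $\sum_{j\ge1}|\pi_j(-d_-)|=1$, $d_+/d_-=a_\epsilon$ and $1-r\ge e^{-T}/2$.

\smallskip
(ii) By Parseval's identity,
\[
F_T(\zeta)=\sum_{j\ge0}\pi_j(d(\zeta))\,\pi_j(d(1/\zeta))\,r^{2j},
\]
and this series converges locally uniformly on $\C\setminus\{0\}$. We use the standard estimate
\begin{equation}\label{eq:stirling}
\pi_j(u)=\frac{j^{u-1}}{\Gamma(u)}\{1+O(1/j)\},\qquad j\ge1,
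\end{equation}
which is uniform on compact subsets of $\re u>0$. Put $\zeta=ie^{-is/T}$ with $s$ in a compact subset of $\C$. Then $d(\zeta)+d(1/\zeta)=1+\eta$, where $\eta=2\epsilon\sin(s/T)=O(1/T)$.

For $j\le e^T$, we have $j^\eta=O(1)$ and $r^{2j}=1+O(je^{-T})$. For $j>e^T$ and large $T$, we have $j^{\eta-1}=O(e^{-T})$ and $r^{2j}\le\exp(-je^{-T})$. Therefore
\[
F_T(\zeta)=\frac1{\Gamma(d(\zeta))\Gamma(d(1/\zeta))}\int_1^{e^T}y^{\eta-1}dy+O(1).
\]
It follows that, locally uniformly in $s$,
\[
\lim_{T\to\infty}\frac1TF_T(ie^{-is/T})=\frac1{|\Gamma(\frac12+i\epsilon)|^2}\cdot\frac{e^{2\epsilon s}-1}{2\epsilon s}.
\]
The limit vanishes at $s=i\pi/\epsilon$. By Hurwitz's theorem, $F_T$ has a zero of modulus $\exp[\{\pi+o(1)\}/(\epsilon T)]$, which proves (ii).

\smallskip
(iii) For scalar $u$ and $x$, the derivative of $(1-x)^u\sum_{j<J}\pi_j(u)x^j$ in $x$ telescopes to $-J\pi_J(u)x^{J-1}(1-x)^{u-1}$. Hence
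\[
(1-x)^u\sum_{j<J}\pi_j(u)x^j=1-\sum_{i\ge0}\frac{J\pi_J(u)\pi_i(1-u)}{J+i}\,x^{J+i}.
\]
For $|\zeta|\le4$, the number $u=d(\zeta)$ lies in the disc $|u-\frac12|\le\frac14$. There \eqref{eq:stirling} gives $|J\pi_J(u)\pi_i(1-u)|\le C\{J/(i+1)\}^{\re u}$ with an absolute constant $C$. By Cauchy's estimates, every polynomial $h$ satisfies $\|h(\Theta)\|_1\le2\max_{|\zeta|=4}|h(\zeta)|$. The norm in (iii) is therefore at most
\[
1+2C\sum_{i\ge0}\frac1{J+i}\Big\{\Big(\frac J{i+1}\Big)^{1/4}+\Big(\frac J{i+1}\Big)^{3/4}\Big\}.
\]
Splitting the sum at $i=J$ shows that this is bounded in $J$.
\end{proof}

\end{document}
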